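\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\BDC}{\mathrm{BDC}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{thm}{section}

\begin{document}

\title{On the Computational Hardness of the Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that basic computations which symmetry makes easy for memoryless channels are intractable, in the worst case, for the binary deletion channel. Exact maximum-likelihood decoding is NP-hard, even with no code and a single received word. For every fixed rational deletion probability in $(0,1)$, it is NP-hard to find a most likely output of a given input, \#P-hard to compute the exact error probability of a code with two words, and \#P-hard to compute the output entropy of a given input to polynomially many bits. At this precision, the R\'enyi entropy of fixed rational order $\alpha\geq0$ is computable in polynomial time for $\alpha=0,2,3,\dots$ and is \#P-hard for every other $\alpha$. Hardness is under polynomial-time Turing reductions.
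\end{abstract}

\begin{IEEEkeywords}
deletion channel, maximum-likelihood decoding, output entropy, computational complexity, channel symmetries.
\end{IEEEkeywords}

\section{Introduction}
The binary deletion channel (BDC) is as easy to describe as the binary symmetric channel (BSC), yet it has resisted most of the methods that settled the latter \cite{mitz,survey}. Pernice \cite{pernice} asked for a formal explanation of this difference and proposed one in terms of the channel groups of Polyanskiy \cite{polyanskiy}. The group of the BSC acts transitively on inputs, whereas the orbits of the BDC were conjectured in \cite{pernice} to have at most four elements. The evidence was a computation of the output entropy $H(\BDC_{1/2}x)$ for all strings of length up to 14.

A small group rules out one way of simplifying a calculation, but it leaves others open. The transition probabilities of the BDC, for instance, come from a short dynamic program. In this paper, we give an explanation that applies to every efficient method. We prove that the following tasks, all immediate for the BSC, are hard for the BDC.
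\begin{enumerate}
\item Given one received word and the blocklength, find a most likely input. This is NP-hard. So is finding a most likely output of a given input.
\item Given an input, compute the entropy of its output to polynomially many bits. This is \#P-hard.
\item Given two codewords, compute the exact error probability of the optimal decoder. This is \#P-hard.
\end{enumerate}
The alphabet is binary, and the deletion probability is any fixed rational in $(0,1)$. We also classify the R\'enyi entropies of finite rational order. Unless \#P is computable in polynomial time, the tractable ones are exactly those which count subsequences or tuples of embeddings.

These are worst-case statements about exact or high-precision answers. The Shannon entropy and the error probability can be estimated to inverse-polynomial additive error by sampling. We make no claim about approximate decoding, or about the complexity of computing the capacity itself.

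Maximum-likelihood decoding from one deletion trace was studied by Srinivasavaradhan, Du, Diggavi and Fragouli \cite{sddf}, who gave a continuous relaxation and heuristics. To our knowledge its complexity was open. The classical hardness of decoding \cite{bmt} comes from the code, and that of the shortest common supersequence problem \cite{ru} comes from an unbounded number of strings. Neither source is available here. Most frequent subsequences, which are the most likely outputs of $\BDC_{1/2}$, were studied by Fang \cite{fang}, and output entropies by Singhvi et al.\ \cite{singhvi}. Jeong and Pernice \cite{jp} evaluate an annealed free energy by counting pairs of embeddings, and suggest that its quenched counterpart may have no accessible formula. Our classification is a worst-case analogue of that divide.

The closest hardness results concern models in which the probabilities or the state graph are part of the instance. They cover most likely strings and distances for hidden Markov models \cite{lp,kiefer}, and the total variation distance of product distributions \cite{bhatta}. In our problems the channel is fixed, and the instance consists of one or two binary strings.

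Our proofs use an approximate symmetry which the channel group does not record. If a few runs of ones are spread far apart between two much longer runs of zeros, the output reveals the surviving ones essentially only up to translation. Strings with separated ones are familiar from trace reconstruction \cite{kmmp}, and our counting reductions follow Valiant's interpolation method \cite{valiant}. For decoding, we build a word whose best preimages are tied except for an exponentially small term, and we place the hard problem in that term.

\section{Definitions}
\subsection{Notation and Elementary Definitions}
Words are binary, $|x|$ is the length of $x$, and a \emph{run} is a maximal constant substring. We fix a rational $d\in(0,1)$ and put $p=1-d$. Implied constants may depend on $d$ and on other parameters declared fixed.

\begin{defn}
The channel $\BDC_d$ deletes each symbol independently with probability $d$. An \emph{embedding} of $y$ in $x$ is a set of positions of $x$ that spells $y$. Its \emph{weight} is $p^{|y|}d^{|x|-|y|}$. The probability $W(y|x)$ of output $y$ on input $x$ is the total weight of these embeddings. A substring of $x$ \emph{leaves} the word formed by its surviving symbols.
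\end{defn}

The standard recursion on prefixes computes $W(y|x)$ in polynomial time. We write $B(k;a)=\binom ak p^kd^{a-k}$ and often use
\begin{equation}\label{eq:ratios}
\frac{B(k+1;a)}{B(k;a)}=\frac{(a-k)p}{(k+1)d},\quad
\frac{B(k;a)}{B(k;a-1)}=\frac{da}{a-k}.
\end{equation}
A set of integers is \emph{Sidon} if its positive differences are distinct. For $R\geq1$, the set $\{j+2Rj^2:0\leq j\leq R\}$ is Sidon: a difference determines $j'-j$ by reduction modulo $2R$, and then $j'+j$.

\subsection{Computational Problems}
For $\alpha\geq0$ with $\alpha\neq1$, the R\'enyi entropy of the output is
\[
H_\alpha(\BDC_dx)=\frac1{1-\alpha}\log_2\sum_{y:W(y|x)>0}W(y|x)^\alpha .
\]
The Shannon entropy is $H_1$.

\begin{defn}
We consider four problems.
\begin{enumerate}
\item \textsc{Input}: given $y$, and $n\geq|y|$ in unary, find $x\in\{0,1\}^n$ maximizing $W(y|x)$.
\item \textsc{Output}$_d$: given $x$, find $y$ maximizing $W(y|x)$.
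\item \textsc{Entropy}$_{d,\alpha}$: given $x$, and $t$ in unary, compute $H_\alpha(\BDC_dx)$ to within $2^{-t}$.
\item \textsc{Error}$_d$: given $x,x'$ of equal length, compute $\frac12\sum_y\min\{W(y|x),W(y|x')\}$.
\end{enumerate}
\end{defn}
The first problem is maximum-likelihood decoding of the code $\{0,1\}^n$. It amounts to maximizing the number of embeddings, so it does not depend on $d$. The last quantity is the least average error probability of the code $\{x,x'\}$. Hardness always refers to polynomial-time Turing reductions, and we may assume that the instances being reduced are large.

\section{Hardness Theorems}
\subsection{Binary Symmetric Channel}
For the BSC, symmetry solves the analogues of all four problems. Translations carry any input to any other, so the output entropies depend only on the length. Translations and coordinate permutations carry any pair of inputs to any other pair at the same Hamming distance, so the error probability is a binomial sum. When the crossover probability is below $1/2$, each word is its own most likely input and output.

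\subsection{Binary Deletion Channel}
\begin{thm}\label{thm:ml}
\textsc{Input} is NP-hard. For every rational $d\in(0,1)$, \textsc{Output}$_d$ is NP-hard.
\end{thm}

\begin{thm}\label{thm:entropy}
Fix rationals $d\in(0,1)$ and $\alpha\geq0$. If $\alpha\in\{0,2,3,\dots\}$, then \textsc{Entropy}$_{d,\alpha}$ is solvable in polynomial time. Otherwise, and in particular for $\alpha=1$, it is \#P-hard.
\end{thm}

\begin{thm}\label{thm:error}
For every rational $d\in(0,1)$, \textsc{Error}$_d$ is \#P-hard.
\end{thm}

Section~\ref{sec:markers} develops the common tool. Section~\ref{sec:counting} proves the two counting theorems, and Section~\ref{sec:ml} proves Theorem~\ref{thm:ml}. We use three known facts. Counting the satisfying assignments of a CNF formula is \#P-hard \cite{valiant}. Finding a maximum cut of a graph, and finding a maximum independent set of a cubic graph, are both NP-hard \cite{gj}.

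\section{Approximate Translation Symmetry}\label{sec:markers}
Let $L$ be large, $A\geq L^4$ and $A^8\leq a\leq A^9$. For $b=(b_0,\dots,b_L)\in\N^{L+1}$, with zeros allowed, put
\[
x(b)=0^a\,1^{b_0}\,0^A\,1^{b_1}\cdots0^A\,1^{b_L}\,0^a .
\]
We call $1^{b_i}$ the \emph{marker} at site $i$. The numbers of survivors of the markers form a \emph{pattern} $k\in\N^{L+1}$, which has probability $P_b(k)=\prod_iB(k_i;b_i)$.

Suppose $k\neq0$ has support $i_1<\dots<i_m$, and let $\delta_j=i_{j+1}-i_j$. Given $k$, the output is
\[
y=0^{g_0}\,1^{k_{i_1}}\,0^{g_1}\cdots1^{k_{i_m}}\,0^{g_m},
\]
and the counts $(g_0,\dots,g_m)$ have probability
\begin{align*}
Q_k={}&B(g_0;a+Ai_1)\,B(g_m;a+A(L-i_m))\\
&\times\prod_{0<j<m}B(g_j;A\delta_j).
\end{align*}
We say that such a word $y$ \emph{displays} $k$ if $|g_j-pA\delta_j|<pA/2$ for $0<j<m$, and $g_0,g_m$ are within $a/A^3$ of $pa$. In that case $y$ determines the $g_j$, the $\delta_j$ and the $k_{i_j}$, and we write $Q_k(y)$. A word that displays $k$ displays exactly the translates of $k$ supported in $[0,L]$. Let
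\[
W_b^\circ(y)=\sum_{k\text{ displayed by }y}P_b(k)Q_k(y).
\]

\begin{lem}\label{lem:markers}
The following hold.
\begin{enumerate}
\item Given any nonzero pattern, the output displays it with probability at least $1-e^{-\sqrt A}$. Hence $W(\cdot|x(b))-W_b^\circ$ is nonnegative and has mass at most $e^{-\sqrt A}$ on the words containing a 1.
\item If $y$ displays $k$ and $k'$, then $Q_k(y)/Q_{k'}(y)=1+O(1/A)$.
\item Let $y=0^g1^{c_1}0^G1^{c_2}\cdots0^G1^{c_m}0^g$, where all $c_j\geq1$ and $g,G$ are modes of $B(\cdot;a),B(\cdot;A)$. Let $\Sigma$ be the sum of $P_b(k)$ over the placements $k$ of $(c_1,\dots,c_m)$ on consecutive sites. If $\sum_ib_i\leq A^{1/3}$ and $\Sigma>0$, then
\[
W(y|x(b))=(1+O(1/A))\,q\,\Sigma,
\]
where $q=B(g;a)^2B(G;A)^{m-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Hoeffding's inequality, each interior count violates its condition with probability at most $2e^{-p^2A/(2L)}$, and each end count with probability at most $2e^{-A^2/4}$. This gives the first claim.

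If $|g-pa|\leq a/A^3$ and $a<a'\leq a+AL$, then \eqref{eq:ratios} gives $B(g;a')/B(g;a'-1)=1+O(A^{-3})$. Multiplying at most $2AL\leq2A^2$ such ratios proves the second claim.

In the third claim, the same computation gives $W_b^\circ(y)=(1+O(1/A))q\Sigma$. Since $q\geq A^{-O(L)}$ and $\Sigma\geq e^{-O(A^{1/3})}$, the remaining mass $e^{-\sqrt A}$ is absorbed in the error term.
\end{proof}

\section{Entropy and Error Probability}\label{sec:counting}
We first encode a formula in the translates of a set. Throughout this section, $T$ denotes a finite set of integers with $\min T=0$.

\begin{lem}\label{lem:set}
Given a CNF formula in $n$ variables, put $w=3n$ and $J=30n$. One can construct in polynomial time a set $Z\supseteq\{1,\dots,w\}$ of polynomially bounded positive integers, with $|Z|\geq80n$, such that $c(T)=|\{s:T+s\subseteq Z\}|$ behaves as follows.
\begin{enumerate}
\item If $\max T<w$, then $c(T)\geq40n$.
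\item If $\max T>w$, then $c(T)\leq w+1$.
\item If $\max T=w$, then $10$ divides $c(T)$.
\item The sets with $c(T)=J$ are in bijection with the satisfying assignments. Each has $2n+1$ elements, with $n$ consecutive spacings equal to 1 and $n$ equal to 2.
\end{enumerate}
\end{lem}
\begin{proof}
Represent the two literals of variable $i$ by $3i-2$ and $3i-1$. The \emph{constraints} are the sets $\{3i\}$ for $0\leq i\leq n$, the pairs $\{3i-2,3i-1\}$, and the clauses. Let $E_1,\dots,E_R$ list the empty set $20n$ times, each constraint $20n$ times, and the singleton of each literal 10 times. Put $s_j=4w(j+2Rj^2)$. Let $Z$ be the union of row 0, which is $\{1,\dots,w\}$, and the rows $s_j+(\{0,\dots,w\}\setminus E_j)$ for $1\leq j\leq R$.

If $\max T<w$, each of the $20n$ full rows contains two translates of $T$. If $\max T>w$, the endpoints of a translate lie in different rows. By the Sidon property, $\max T$ determines these two rows, so $c(T)\leq w+1$.

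If $\max T=w$, then $c(T)$ counts the $j\geq1$ with $T\cap E_j=\emptyset$. Thus $c(T)=20n+10u+20nv$, where $T$ omits $u$ literals and is disjoint from $v$ constraints. This equals $J$ exactly when $v=0$ and $u=n$. That is, $T$ consists of the multiples of 3 in $[0,w]$ and the literals of a satisfying assignment.
\end{proof}

For the next two proofs, take $L=\max Z+w+1$, $A=L^{20}$ and $a=A^8$. Write $\omega(T)=p^{|T|}d^{|Z|-|T|}$, and let $\mathsf{sat}$ be the number of satisfying assignments. We identify sets with their indicator patterns, and call a quantity \emph{negligible} if it is $\exp(-\Omega(L^{10}))$.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $b$ be the indicator of $Z$. For $\ell\in\{J\pm1,J\pm2\}$, define $b'$ by
\[
b'_0=\ell,\quad b'_1=\dots=b'_w=1,\quad b'_L=|Z|-\ell-w,
\]
with all other entries zero. The words $x(b)$ and $x(b')$ have equal length. The oracle gives $\sum_y\min\{W(y|x(b)),W(y|x(b'))\}$. Subtract the terms in which $y$ contains at most one 1; there are polynomially many. Call the result $S(\ell)$.

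By Lemma~\ref{lem:markers}, we may replace the two laws by $W_b^\circ$ and $W_{b'}^\circ$ at negligible cost. Both are positive only if $y$ displays a set $T$, and here $|T|\geq2$. A translate of $T$ using site $L$ and a site in $[0,w]$ is too wide to fit in $Z$. Hence only sets with $\max T\leq w$ contribute. The translates of such a set have total probability $\omega(T)c(T)$ under $b$, and $\omega(T)(\ell+w-\max T)$ under $b'$.

The two integer factors are at most $L$, and they are unequal by Lemma~\ref{lem:set}. By the second part of Lemma~\ref{lem:markers}, the same law therefore attains the minimum at every $y$ displaying $T$. Up to a negligible error,
\[
S(\ell)=\sum_{\substack{|T|\geq2\\ \max T\leq w}}\omega(T)\min\{c(T),\,\ell+w-\max T\}.
\]
Now form
\[
[S(J-1)-S(J-2)]-[S(J+2)-S(J+1)].
\]
Every term with $c(T)\neq J$ is affine in $\ell$ on $[J-2,J+2]$ and cancels. Every term with $c(T)=J$ contributes $p^{2n+1}d^{|Z|-2n-1}$. Dividing by this number and rounding gives $\mathsf{sat}$.
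\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The easy cases are standard \cite{erw}. For $\alpha=0$, we count distinct subsequences through their leftmost embeddings. For an integer $\alpha\geq2$, the sum $\sum_yW(y|x)^\alpha$ is a weighted count of coordinatewise strictly increasing sequences of tuples $(i_1,\dots,i_\alpha)$ with $x_{i_1}=\dots=x_{i_\alpha}$. Both counts are computed by dynamic programming.

In the other cases, let $\phi(u)=u^\alpha$ if $\alpha\notin\Z$, and $\phi(u)=u\ln u$ if $\alpha=1$. The oracle gives $\sum_y\phi(W(y|x))$ to polynomially many bits. We apply it to $x(b)$, where $b_0=\ell\leq A$ and the other entries of $b$ are the indicator of $Z$.

\emph{Step 1: isolating the translates.} Subtract the contribution of the all-zero outputs directly. There are $A^{O(L)}$ possible outputs, and $\phi$ is H\"older continuous on $[0,1]$. We may therefore replace $W$ by $W_b^\circ$ in the remaining sum, at negligible cost.

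Next subtract the outputs displaying a pattern with $k_0\geq2$. No other translate of such a pattern has positive probability. Up to a negligible error, their contribution is thus
\[
\sum_{k:\,k_0\geq2}\ \sum_{g_0,\dots,g_m}\phi(P_b(k)Q_k),
\]
with no restriction on the $g_j$. For fixed $k_0$, the product $P_b(k)Q_k$ has one factor for each pair of consecutive points of the support and one for each end. So the sum of its $\alpha$th powers is a weighted count of increasing paths in $\{0,\dots,L\}$. Dynamic programming computes this count and its derivative in $\alpha$, which covers both choices of $\phi$.

Every remaining $y$ with $W_b^\circ(y)>0$ displays a set $T$, and
\[
W_b^\circ(y)=d^\ell\bigl(\ell e(y)+f(y)\bigr),
\]
where
\begin{align*}
e(y)&=\omega(T)Q_T(y)\,\mathbf 1\{T\subseteq Z\cup\{0\}\},\\
f(y)&=\omega(T)\sum_{s:\,T+s\subseteq Z}Q_{T+s}(y).
\end{align*}
Neither function depends on $\ell$. If $e(y)>0$, then $f(y)/e(y)$ is within 1 of $c(T)$, by Lemma~\ref{lem:markers}. After multiplication by $d^{-\alpha\ell}$, the remaining sum equals
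\begin{equation}\label{eq:sum}
\sum_{y:\,e(y)>0}e(y)^\alpha\,\phi\bigl(\ell+f(y)/e(y)\bigr)
\end{equation}
plus a polynomial in $\ell$ of degree at most 2. We know the total up to a negligible error whenever $\ell=O(L^8)$.

\emph{Step 2: recovering moments.} Put mass $e(y)^\alpha$ at $f(y)/e(y)$ for each $y$ in \eqref{eq:sum}. Let $\nu$ be the convolution of this measure with three uniform distributions on $[0,1]$. It is supported in $[0,2L]$ and has total mass $\|\nu\|\leq A^{O(L)}$. Taking a third difference in $\ell$ removes the polynomial and gives $\int\phi'''(\ell+u)\,d\nu(u)$. Since $\phi'''(u)$ is a nonzero multiple of $u^{\alpha-3}$, we can evaluate
\[
G(z)=\int(1+uz)^{\alpha-3}d\nu(u)=\sum_{j\geq0}\binom{\alpha-3}{j}\mu_jz^j
\]
at $z=1/\ell$. Here $\mu_j=\int u^jd\nu$. Because $\alpha-3$ is not a nonnegative integer, $|\binom{\alpha-3}{j}|\geq2^{-O(j)}$.

Let $K=4L^4$ and $D=K^2$. Interpolate $G$ at the $D$ points $1/\ell$ with $40L<\ell\leq40L+D$. On $|z|\leq1/(4L)$, the function $G$ is analytic and $O(\|\nu\|)$. By Hermite's remainder formula, the interpolation error on $|z|\leq1/(40L)$ is $O((2/9)^D\|\nu\|)$. Cauchy's estimate then gives $\mu_0,\dots,\mu_K$ to within $L^{O(K)}(2/9)^D\|\nu\|$. Errors in the data are amplified by at most $L^{O(D)}$, so they remain negligible. We thus know these moments to within $2^{-D}$.

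\emph{Step 3: counting.} Let $h(u)$ be the probability that $2L\xi/K\in[J-3,J+6]$, where $\xi$ is binomial with parameters $K$ and $u/(2L)$. This is a polynomial of degree at most $K$ with coefficients of size $2^{O(K)}$, so Step 2 gives $\int h\,d\nu$.

By Lemma~\ref{lem:set}, the mass of $\nu$ coming from sets with $c(T)=J$ lies in $[J-1,J+4]$, and all other mass lies outside $(J-6,J+9)$. By Hoeffding's inequality, $h$ is within $2e^{-8L^2}$ of 1 on the former and of 0 on the latter. Put $\psi(t)=\sum_kB(k;t)^\alpha$. Up to a negligible error, every set with $c(T)=J$ contributes the same mass
\begin{align*}
\Theta={}&\bigl(p^{2n+1}d^{|Z|-2n-1}\bigr)^\alpha\,\psi(A)^n\,\psi(2A)^n\\
&\times\psi(a)\,\psi(a+A(L-w)).
\end{align*}
We have therefore computed $\mathsf{sat}\cdot\Theta$ to within $e^{-\Omega(L^2)}$. The number $\Theta\geq A^{-O(L)}$ can be approximated directly, and rounding the quotient gives $\mathsf{sat}$.
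\end{proof}

\section{Most Likely Inputs and Outputs}\label{sec:ml}
We prove the two parts of Theorem~\ref{thm:ml} together. In the \emph{output case}, $d$ is any fixed rational, the given word is $g=x$, and we maximize $W(y|x)$ over $y$. In the \emph{input case}, $d=1/3$, the given word is $g=y$, and we maximize over inputs $x$ of all lengths. In the latter case, $|x|>10|y|>0$ implies
\begin{equation}\label{eq:length}
W(y|x)\leq2^{|x|}3^{-0.9|x|}p^{|y|}<\tfrac12W(y|y).
\end{equation}
So an oracle for \textsc{Input} solves the input case: try every length up to $10|y|$ and keep the best answer. In either case we call a maximizer $(x,y)$ an \emph{optimal pair}, write $F=W(y|x)$, and put $N=10|g|$.

\begin{defn}
A \emph{match} of a word is obtained by replacing each run length by a best response. In the output case, a length $t$ is replaced by some $k$ maximizing $B(k;t)$. In the input case, a length $k$ is replaced by some $t$ maximizing $B(k;t)$.
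\end{defn}
By \eqref{eq:ratios}, the best responses are $\lfloor(t+1)p\rfloor$ and $\lfloor k/p\rfloor$ respectively. They are unique unless the number inside the floor is an integer, in which case that integer ties with its predecessor. We only use matches of words with long runs, so no run disappears. All matches of a word give the same likelihood, namely a product of one maximal binomial probability per run.

\subsection{Breaking Ties}
The next lemma lets a second word $u$ decide among the matches of a word $v$.

\begin{lem}\label{lem:ties}
Fix $\epsilon>0$. Let $u,v$ begin and end with 0, let $n_0=|u|+|v|$ be large, and suppose all their runs have length at least $n_0^\epsilon$. For a match $v'$ of $v$, put
\[
\Lambda(v')=\begin{cases}W(v'|u)&\text{in the output case},\\ W(u|v')&\text{in the input case}.\end{cases}
\]
Suppose each of these probabilities is positive, and becomes zero if a 1 is attached to either end of its output word. Then one can construct in polynomial time a word $g$ such that a match maximizing $\Lambda$ can be read off from any optimal pair for $g$.
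\end{lem}

The proof rests on two facts about optimal pairs.

\begin{lem}\label{lem:cut}
Let $(x,y)$ be an optimal pair and let $x_2$ be a substring of $x$, required to be a run in the output case. The embeddings in which $x_2$ leaves a given constant word $c^k$ have total weight at most $(N+1)^2\,W(c^k|x_2)\,F$.
\end{lem}
\begin{proof}
Write $x=x_1x_2x_3$. The weight is a sum of at most $N+1$ terms $W(y_1|x_1)W(c^k|x_2)W(y_3|x_3)$ with $y=y_1c^ky_3$. In the output case, replace $c^k$ by a most likely output of $x_2$. In the input case, replace $x_2$ by $c^{\lfloor k/p\rfloor}$, of which $c^k$ is a most likely output. The middle factor is now at least $1/(N+1)$. Optimality gives $W(y_1|x_1)W(y_3|x_3)\leq(N+1)F$.
\end{proof}

The second fact says that long runs force a match, while an alternating tail forces the embedding to have room to spare. Its proof is in the appendix.

\begin{lem}\label{lem:structure}
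Fix $\epsilon>0$. Let $g=g'g''$ be long, where $g'$ ends in 0 and $g''=1^h(01)^M$. Suppose $N^\epsilon\leq h\leq M^{2/3}$ and every run of $g'$ has length at least $N^\epsilon$. Then every optimal pair splits as $x=x'x''$, $y=y'y''$ with the following properties.
\begin{enumerate}
\item The given one of $x',y'$ is $g'$, the other is a match of $g'$, and $F\leq2W(y'|x')$.
\item We have $|x''|=O(M)$ and $|y''|=O(M)$. For every word $\sigma$ with $|\sigma|\leq M^{2/3}$, the word $\sigma y''$ is a subsequence of $x''$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $M=n_0^2$, and let $h_1,\dots,h_K$ be the sequence
\[
n_0,\ n_0+1,\ \dots,\ n_0^3,\ n_0^3,\ \dots,\ n_0+1,\ n_0 .
\]
Put $j_*=K/2$ and
\[
g=1^{h_1}w_1\,1^{h_2}w_2\cdots w_{K-1}\,1^{h_K}(01)^M .
\]
In the output case, $w_j=v$ for $j\leq j_*$ and $w_j=u$ afterwards. In the input case, $w_j=u$ for $j<j_*$ and $w_j=v$ from $j_*$ on. We have $N=O(n_0^6)$. By Lemma~\ref{lem:structure}, an optimal pair has the form
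\begin{align*}
x&=1^{a_1}x_1\cdots1^{a_{K-1}}x_{K-1}\,x'',\\
y&=1^{r_1}y_1\cdots1^{r_{K-1}}y_{K-1}\,y'' .
\end{align*}
We call the runs $1^{a_j}$ and $1^{r_j}$ \emph{barriers}. They satisfy $r_j=pa_j+O(1)$. One of $x_{j_*},y_{j_*}$ is $v$, and the other is a match $v'$ of $v$. We show that $v'$ maximizes $\Lambda$.

\emph{Embeddings that lag by one block.} Delete $1^{a_1}x_1$. For $j\leq K-2$, embed $1^{r_j}$ in $1^{a_{j+1}}$ and $y_j$ in $x_{j+1}$. Embed the rest of $y$ in $x''$, which is possible by Lemma~\ref{lem:structure}. The first and last steps have weight at least $e^{-O(M)}$.

By \eqref{eq:ratios}, $B(r_j;a_{j+1})\geq e^{-O(1/h_j)}B(r_j;a_j)$, and $\sum_j1/h_j=O(\log n_0)$. If $w_j=w_{j+1}$, then $W(y_j|x_{j+1})=W(y_j|x_j)$, since all matches give the same likelihood. Where the blocks switch, the factor is $\Lambda(v')\geq e^{-O(n_0)}$. Comparing with $F\leq2W(y'|x')$, these embeddings have total weight at least
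\begin{equation}\label{eq:lag}
e^{-O(n_0^2)}F .
\end{equation}

\emph{Clean embeddings.} Call barrier $j$ of $x$ \emph{tall} if $h_j\geq0.9n_0^3$. Call an embedding \emph{clean} if every tall barrier leaves at least $0.95pa_j$ symbols. The embeddings just constructed are clean. By Lemma~\ref{lem:cut} and Hoeffding's inequality, those that are not clean have total weight at most
\begin{equation}\label{eq:unclean}
e^{-\Omega(n_0^3)}F .
\end{equation}

In a clean embedding, the survivors of a tall barrier lie in a barrier of $y$, because all other runs of $y$ have length $O(M)$. Two tall barriers cannot feed the same barrier of $y$, because $2\cdot0.9\cdot0.95>1$. Consecutive tall barriers feed consecutive barriers, because the block between them has length $O(n_0)$ and cannot supply an intermediate barrier of length $\Omega(n_0^3)$.

Hence there is an integer $\lambda$ such that each tall barrier $j$ feeds barrier $j-\lambda$ of $y$. Taking $j=j_*$ gives $|\lambda|\leq0.06n_0^3$. In particular, barriers $j_*+\lambda$ and $j_*+\lambda+1$ are tall. So $x_{j_*}$ leaves $y_{j_*-\lambda}$, and $x_{j_*+\lambda}$ leaves $y_{j_*}$, possibly with ones attached at the ends.

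In either case, the block $v'$ is paired with a copy of $v$ or of $u$. No ones are attached in this pairing. For $v$ this follows by counting runs, and for $u$ it is our hypothesis. Consequently the clean embeddings have total weight
\[
\Gamma_0+\Gamma_1\Lambda(v'),
\]
where $\Gamma_0$ and $\Gamma_1$ do not change when this one block is replaced by another match of $v$. By \eqref{eq:lag}, $\Gamma_1\geq e^{-O(n_0^2)}F$.

Since $d$ is rational, distinct values of $\Lambda$ differ by at least $e^{-O(n_0)}$. A match with larger $\Lambda$ would therefore raise the clean weight by at least $e^{-O(n_0^2)}F$. This exceeds \eqref{eq:unclean}, contradicting optimality.
\end{proof}

\subsection{The Reductions}
It remains to choose $u$ and $v$. In both reductions, all run lengths lie between two fixed positive powers of the instance size. Moreover, each end run of the output word is longer than the number of zeros between the first and last 1 of the input word. So a 1 cannot be attached to either end of the output. Positivity of $\Lambda$ will be visible from its formula, and Lemma~\ref{lem:ties} will apply.

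\begin{proof}[Proof of Theorem~\ref{thm:ml} for \textsc{Output}$_d$]
Take a graph with vertices $1,\dots,n$ and $m\geq1$ edges. Let $L=2m(n+1)$, and let $p_0\geq2$ be the denominator of $p$. Put $A=p_0L^7$, $a=A^8$, $t=2p_0L-1$ and $k=(t+1)p-1$. Let
\[
v=0^a\,1^t\,0^A\,1^t\cdots0^A\,1^t\,0^a,
\]
with $n$ runs of ones. Its matches are
\[
v'(z)=0^{pa}\,1^{k+z_1}\,0^{pA}\cdots0^{pA}\,1^{k+z_n}\,0^{pa}
\]
for $z\in\{0,1\}^n$.

Let $u=x(b)$, where $b$ has a row of $n$ consecutive markers for each ordered pair $(i,j)$ of adjacent vertices. Rows are separated by empty sites. In row $(i,j)$, marker $i$ has length $k+2(t-k)$, marker $j$ has length $k+(t-k)/2$, and the others have length $t$. Note that $t-k=(t+1)d$ is even.

By \eqref{eq:ratios}, $B(k+1;t')/B(k;t')=(t'-k)/(t-k)$. All rows have the same multiset of lengths. So the pattern $(k+z_1,\dots,k+z_n)$, placed on row $(i,j)$, has probability $C2^{z_i-z_j}$, where $C>0$ depends on neither the row nor $z$. Any other placement has probability zero. Lemma~\ref{lem:markers} gives
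\[
\Lambda(v'(z))=(1+O(1/A))\,qC\bigl(2m+\tfrac12\mathrm{cut}(z)\bigr),
\]
where $\mathrm{cut}(z)$ counts the edges with $z_i\neq z_j$. Since $m=o(A)$, a maximizer of $\Lambda$ is a maximum cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml} for \textsc{Input}]
Here $p=2/3$. Take a cubic graph on $n$ vertices, and identify its vertex set with a Sidon set $V\subseteq[1,D]$, where $D=3n^3$.

We first define $\rho:\Z\to\{\frac12,1,2\}$, using the first $24n-17$ positive multiples of $3D$ as offsets. Give each of the $3n$ ordered adjacent pairs $(i,j)$ its own offset $o$, and set $\rho_{o+i}=2$ and $\rho_{o+j}=\frac12$. At each remaining offset $o$, set $\rho_o=\frac12$. Elsewhere, $\rho=1$. Thus $\rho$ takes the value 2 at $3n$ points and the value $\frac12$ at $24n-17$ points, all in $[1,E]$ for $E=72nD$. For $z\in\{1,2\}^V$, let
\[
\Phi(z)=\sum_{s=-E}^{E}\ \prod_{i\in V}\rho_{i-s}^{\,z_i}.
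\]

At most two factors in any product differ from 1. By the Sidon property, two differ exactly when $-s$ is the offset of an ordered pair. Expanding the products gives
\begin{align*}
\Phi(z)={}&2E+1+\sum_{i\in V}\sum_{t\in\Z}(\rho_t^{z_i}-1)\\
&+\sum_{(i,j)}(2^{z_i}-1)(2^{-z_j}-1).
\end{align*}
Put $\zeta_i=z_i-1$, so that $2^{z_i}-1=1+2\zeta_i$ and $2^{-z_i}-1=-(2+\zeta_i)/4$. The two orientations of an edge contribute $-1-\frac54(\zeta_i+\zeta_j)-\zeta_i\zeta_j$. The coefficient of each $\zeta_i$ is therefore $6n-\frac{24n-17}4-\frac{15}4=\frac12$, and
\[
\Phi(z)=\text{const}+\frac12\sum_{i\in V}\zeta_i-\sum_{\text{edges }\{i,j\}}\zeta_i\zeta_j .
\]
Its maximizers are the maximum independent sets, and all other values are smaller by at least $\frac12$. Also $0<\Phi=O(E)$.

We now realize $\Phi$ as a likelihood. Let $r=4E^3$ and $A_0=2E^{13}+1$. Put $A=\lfloor3A_0/2\rfloor$, $a_0=2A^8+1$ and $a=\lfloor3a_0/2\rfloor$. Both $u$ and $v$ consist of runs of ones separated by $0^{A_0}$, with $0^{a_0}$ at each end.
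\begin{itemize}
\item The runs of ones of $v$ are indexed by $[-3E,3E]$. They have length $r$ at the points of $V$ and $r-1$ elsewhere.
\item The runs of ones of $u$ are indexed by $[-2E,2E]$. Run $t$ has length $k_t=r/2$, $r$ or $5r/4$, according as $\rho_t=\frac12$, $1$ or $2$.
\end{itemize}
Runs of odd length have a unique best response. Put $\beta=3r/2-2$. After relabelling the sites, the matches of $v$ are the words $v'(z)=x(b)$ with $L=6E$, where $b_i=\beta+z_i$ on $V$ and $b_i=\beta$ elsewhere.

The placements of $(k_t)$ are indexed by shifts $s\in[-E,E]$, and each covers all of $V$. If every marker had length $\beta$, all placements would have the same probability $C>0$. By \eqref{eq:ratios},
\[
\frac{B(k_t;\beta+z_i)}{B(k_t;\beta)}=(1+O(1/r))\,\rho_t^{z_i}.
\]
Since $\sum_ib_i=O(E^4)$ is less than $A^{1/3}$, Lemma~\ref{lem:markers} gives
\[
\Lambda(v'(z))=(1+O(n/r))\,qC\,\Phi(z).
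\]
As $nE/r=o(1)$, every maximizer of $\Lambda$ maximizes $\Phi$. Lemma~\ref{lem:ties} therefore turns an oracle for \textsc{Input} into an algorithm for maximum independent set in cubic graphs.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $g'1^h$ have $m$ runs, with symbols $c_1,\dots,c_m$. We first prove the following claim: outside a set of embeddings of weight $o(F/N)$, run $i$ of $x$ leaves exactly run $i$ of $y$, for every $i<m$.

\emph{The claim in the output case.} By Lemma~\ref{lem:cut}, the embeddings that delete one of the first $m$ runs entirely have weight at most $N^{O(1)}d^{N^\epsilon}F$. All other embeddings have the stated property.

\emph{The claim in the input case.} Put $\tau=\lfloor N^\epsilon/10\rfloor$. Given an embedding, let $e_i$ be the position of the last symbol of run $i$ of $y$, and let $e_0=0$. Call the embedding \emph{tidy} if, for each $i\leq m$, the interval $(e_{i-1},e_i]$ of $x$ contains at most $\tau$ symbols different from $c_i$. Summing Lemma~\ref{lem:cut} over substrings and runs, the untidy embeddings have weight at most $N^{O(1)}d^\tau F=o(F/N)$.

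Any two tidy embeddings satisfy $|e_i-e_i'|\leq2\tau$ for $i<m$. Indeed, suppose this holds for $i-1$, but $e_i'>e_i+2\tau$. The $2\tau+1$ positions after $e_i$ then lie in both $(e_i,e_{i+1}]$ and $(e'_{i-1},e'_i]$. They contain at most $\tau$ copies of each symbol, which is impossible.

Fix one tidy embedding, and put $t_0=0$ and $t_i=e_{i-1}+5\tau$ for $1\leq i\leq m$. Every tidy embedding has $e'_{i-1}<t_i<e'_i$. So in every tidy embedding, $(0,t_1]$ leaves only copies of $c_1$. Likewise, for $1\leq i<m$, the interval $(t_i,t_{i+1}]$ leaves copies of $c_i$ followed by copies of $c_{i+1}$.

Removing a symbol from $x$ cannot increase the likelihood. Hence the embeddings avoiding any given position have weight at most $dF=F/3$. Any two positions are therefore used together by some tidy embedding. It follows that $x$ itself has the form just described on each of these intervals.

For $1\leq i<m$, the interval $(t_i,t_{i+1}]$ contains both symbols: it contains $e_i$ and the $5\tau$ positions after it. Thus, for $i<m$, the copies of $c_i$ in $(t_{i-1},t_{i+1}]$ are exactly run $i$ of $x$. Every tidy embedding places run $i$ of $y$ there, which proves the claim.

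\emph{The first assertion.} In both cases, let $x'$ and $y'$ consist of the first $m-1$ runs, with lengths $a_i$ and $r_i$. The claim gives
\[
(1-o(1/N))F\leq W(y''|x'')\prod_{i<m}B(r_i;a_i).
\]
The right side is at most $F$ for every choice of the unknown run lengths and the unknown suffix. So each factor is at least $1-o(1/N)$ times its maximum. By \eqref{eq:ratios} and the rationality of $d$, a length that is not a best response loses a factor $1-\Omega(1/N)$. This proves the first assertion. It also shows that $W(y''|x'')$ is at least half the optimal value for the given word $g''$. The bounds on $|x''|$ and $|y''|$ follow, using \eqref{eq:length} in the input case.

\emph{The second assertion.} Suppose a word of length $t$ is a subsequence of $(01)^M$, and let $\Delta$ be maximal such that it is a subsequence of $(01)^{M-\Delta}$. Then it has exactly $\binom{t+\Delta}{\Delta}$ embeddings in $(01)^M$. Indeed, every embedding arises from the leftmost one by lengthening the gaps before its $t$ symbols by even amounts, of total at most $2\Delta$.

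In the input case, take $j=\lfloor M/9\rfloor$. The input $(01)^{M+j}$ gives the output $(01)^M$ probability
\[
\binom{2M+j}{j}p^{2M}9^{-j}\geq2^jp^{2M}.
\]
Prepending a match of $1^h$ and using the near-optimality of $x''$, we get $W(y''|x'')\geq N^{-O(1)}2^jp^{2M}$.

Suppose $x''$ has $2M+\Delta$ runs. In any embedding, the last $2M$ symbols of $y''$ lie in distinct runs, and each is the only survivor of its run. A run of any length has exactly one survivor with probability at most $p=2/3$. So
\[
W(y''|x'')\leq\binom{2M+\Delta}{\Delta}p^{2M}\leq N^\Delta p^{2M},
\]
and $\Delta=\Omega(M/\log N)$. Thus $x''$ contains $(01)^{M+\lfloor(\Delta-1)/2\rfloor}$ as a subsequence. Every word of length $t$ is a subsequence of $(01)^t$, and $|\sigma1^h|\leq2M^{2/3}=o(\Delta)$. Hence $x''$ contains $\sigma y''$.

In the output case, near-optimality gives a factorization $y''=1^iy_0$ with $i\leq h$, such that $W(y_0|(01)^M)$ is within a factor $N^{O(1)}$ of its maximum over all outputs. Let $t=|y_0|$, and let $\Delta$ be maximal such that $y_0$ is a subsequence of $(01)^{M-\Delta}$. Then $y_0$ has at most $N^\Delta$ embeddings in $(01)^M$.

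Suppose $\Delta\leq M/2$, so that $t\geq M/2$. Put $j=\lfloor d^2M/8\rfloor$ and remove the last $2j$ symbols of $y_0$. The new word has at least $\binom{t-j}{j}\geq(3/d^2)^j$ embeddings, and the weight of each has been multiplied by $(d/p)^{2j}\geq d^{2j}$. Its probability is therefore at least $3^jN^{-\Delta}$ times that of $y_0$. So in all cases $\Delta=\Omega(M/\log N)$. We can now embed $\sigma1^i$ in the first $\Delta$ pairs of $(01)^M$ and $y_0$ in the rest.
\end{proof}

\end{document}
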